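\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\def\R{\mathbb{R}}
\def\cI{\mathcal{I}}
\def\TV{{\rm TV}}
\def\tr{{\rm tr}}
\def\gb{\bar\gamma}
\def\gh{\widehat\gamma}

\title{\bf Fully Bayesian Benchmarking\\ by Tilting Each Posterior Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}
The Bayesian way to benchmark small area parameters to known aggregates is to condition the posterior on them. The conditional distribution is degenerate, so in practice one often tilts the posterior or adjusts its draws instead. We determine which adjustment recovers the conditional distribution. It moves each draw along the quantiles of the entropic tilts until the benchmarks hold. For independent log-concave area posteriors and any feasible system of linear benchmarks, the joint law of the adjusted draw is within $\chi^2$-divergence $\exp(c\sum_i h_i^2)-1$ of the conditional posterior. Here $h_i$ is the leverage of area $i$ and $c$ is a universal constant. With $m$ areas and $J$ balanced benchmarks the error vanishes when $J=o(\sqrt m)$, and this range is sharp. If no leverage exceeds $1/5$, an explicit weight makes the method exact while retaining a fraction $\exp(-c\sum_ih_i^2)$ of the effective sample size. We extend the divergence bound to hierarchical models. Conversely, a smooth area-by-area adjustment can be asymptotically correct only if it agrees with this one to first order.

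\bigskip\noindent
{\bf Key words}: conditional Monte Carlo; entropic tilting; leverage; small area estimation

\section{Introduction}

Model-based small area estimates usually have to add up to figures available at a higher level. When those figures are known aggregates of the area parameters, Bayes' rule says to condition the posterior on them. The result lives on an affine subspace and, outside the normal model, is rarely a standard distribution. There may also be many overlapping benchmarks, such as regional totals together with totals by age group.

Three kinds of Bayesian method are in use. Fully Bayesian methods build the constraint into the posterior and require a dedicated sampler or an accept--reject step (Zhang and Bryant, 2020; Okonek and Wakefield, 2022; Bhowmick et al., 2026a,b). Posterior projection applies a benchmarking formula, such as that of Datta et al.\ (2011), to each unconstrained draw. Entropic tilting replaces the posterior by the nearest distribution whose mean meets the benchmarks (Janicki and Vesper, 2017; Sugasawa, Kobayashi and Kawakubo, 2024). Hu and Kang (2026) emphasize that conditioning, projection and tilting are different operations, whose means agree in the Gaussian case.

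Sugasawa et al.\ (2024) sought a method that is as cheap as projection and has a Bayesian justification for its uncertainty statements. They criticized the adjustment of individual draws as ad hoc. Their tilted posterior, however, gives probability zero to the event that the benchmarks hold, and their theorem compares it with the unbenchmarked posterior. This leaves a basic question open. Can a cheap adjustment of existing draws deliver the conditional posterior itself, and if so, which one?

We show that the answer is to combine projection and tilting, by giving each draw its own tilting parameter. The resulting \emph{joint} law of all areas is close to the conditional posterior, with an error controlled by the sum of squared leverages alone. The bound is nonasymptotic. It assumes no smoothness, no structure in the benchmark matrix, and no agreement between the benchmarks and the model. We also bound the cost of removing the error by weighting, and prove that the adjustment is unique to first order.

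The sampling device has an earlier history. Engen and Lilleg{\aa}rd (1997) proposed simulating given a sufficient statistic by fixing the random numbers and adjusting the parameter. Algorithm~1 below is their proposal for the exponential family generated by the benchmarks. It is not exact in general. Lindqvist and Taraldsen (2005) gave a pivotal condition for exactness and introduced correcting Jacobian weights; see also Lindqvist et al.\ (2020), and Bardsley et al.\ (2014) for a related method. Our contribution is the quantitative theory and the converse. We know of no earlier dimension-free bound for the error of this algorithm or for the variance of its weights.

Conditional limit theorems compare conditioning with a \emph{single} tilt, for a limited number of coordinates (Diaconis and Freedman, 1988) or for entries and rare events in tables with given margins (Lyu and Mukherjee, 2024). They cannot give joint closeness, since the two laws are mutually singular. Our proof uses the Fourier method of Ball (1989), which Barvinok and Rudelson (2021) applied to volumes of polyhedra.

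Section~2 gives the algorithm and the main theorems. Section~3 treats standard models and shows that the bound is sharp, and Section~4 discusses its scope. The main proofs are in the Appendix.

\section{Benchmarking via Draw-wise Tilting}

\subsection{Small area posteriors and linear benchmarks}

Let $\theta=(\theta_1,\dots,\theta_m)^\top$ be the area parameters, on the scale on which they are aggregated. Throughout we condition on the data, and until Section~2.4 also on the hyperparameters $\eta$. The benchmarks are
\[
W\theta=\sum_{i=1}^m w_i\theta_i=C,
\]
where $W$ is a $J\times m$ matrix of rank $J<m$ with nonzero columns $w_i$. Our only assumption is the following.

\medskip\noindent
{\bf (L)} \emph{The $\theta_i$ are independent, and $\theta_i$ has a log-concave density $f_i$ that is positive exactly on an open interval $I_i$. Some point of $\prod_iI_i$ satisfies $W\theta=C$.}

\medskip\noindent
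This covers normal posteriors, and gamma and beta posteriors with shape parameters at least one. The \emph{conditional posterior} $\Pi$ has density proportional to $\prod_if_i(\theta_i)$ on $\{W\theta=C\}$.

Let $K_i(t)=\log\int e^{tx}f_i(x)dx$, which is finite on an open interval $T_i\ni0$. Put $f_{i,t}(x)=e^{tx-K_i(t)}f_i(x)$, with distribution function $F_{i,t}$, and let $\Gamma=\{\gamma\in\R^J:w_i^\top\gamma\in T_i\text{ for all }i\}$. The entropically tilted posterior is $g=\prod_ig_i$, where $g_i=f_{i,w_i^\top\gb}$ and $\gb\in\Gamma$ solves
\begin{equation}\label{et}
\sum_iw_iK_i'(w_i^\top\gb)=C.
\end{equation}
Let $\sigma_i^2$ be the variance of $g_i$, and define
\[
V=\sum_i\sigma_i^2w_iw_i^\top,\qquad h_i=\sigma_i^2w_i^\top V^{-1}w_i,\qquad \rho=\sum_ih_i^2 .
\]
The leverages $h_i$ lie in $(0,1]$ and sum to $J$, so $J^2/m\le\rho\le J\max_ih_i$. We call the benchmarks \emph{balanced} if $\max_ih_i=O(J/m)$.

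\subsection{A Monte Carlo algorithm}

\begin{algo}[Draw-wise tilting]
Given a draw $\theta$ from the unconstrained posterior:
\begin{enumerate}
\item Compute the ranks $u_i=F_{i,0}(\theta_i)$.
\item Find $\gh\in\Gamma$ such that $\sum_iw_iF^{-1}_{i,w_i^\top\gh}(u_i)=C$.
\item Return $\theta_i^*=F^{-1}_{i,w_i^\top\gh}(u_i)$, $i=1,\dots,m$.
\end{enumerate}
\end{algo}

Step 2 is a strictly convex problem in $J$ variables. Like \eqref{et}, it always has a unique solution (Lemma~\ref{exist}). The output meets every benchmark and stays in the parameter space. As the tilt changes, a quantile located at $x$ moves with speed
\begin{equation}\label{tau}
\tau_{i,t}(x)=\frac1{f_{i,t}(x)}\int_x^\infty\{z-K_i'(t)\}f_{i,t}(z)dz>0,
\end{equation}
which is the Stein kernel of $f_{i,t}$. Hence the Jacobian determinant of Step 2 at its solution is
\[
\Delta=\det\Big\{\sum_i\tau_{i,w_i^\top\gh}(\theta_i^*)\,w_iw_i^\top\Big\}.
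\]

\subsection{Approximation error and exact correction}

Let $Q$ be the law of $\theta^*$, and let $Q_i$ and $\Pi_i$ be the marginals of $Q$ and $\Pi$. Write $\chi^2(Q|\Pi)=\int(dQ/d\Pi)^2d\Pi-1$ and $\TV(Q,\Pi)=\sup_B|Q(B)-\Pi(B)|$. The letter $c$ denotes a finite positive \emph{universal} constant, whose value may change between occurrences.

\begin{thm}\label{main}
Under (L),
\[
\text{\rm (a)}\quad \chi^2(Q|\Pi)\le e^{c\rho}-1,\qquad\qquad
\text{\rm (b)}\quad \sum_{i=1}^m\TV(Q_i,\Pi_i)^2\le c\rho .
\]
In particular, ${\rm KL}(Q|\Pi)\le c\rho$ and $\TV(Q,\Pi)\le c\sqrt\rho$.
\end{thm}

Part (a) concerns all areas at once. For balanced benchmarks, every credible set has its conditional posterior probability reproduced to within $O(J/\sqrt m)$. This includes simultaneous bands and sets for ranks or inequality indices. For fixed $J$ the Kullback--Leibler error is $O(m^{-1})$. By part (b), the root mean square error in the credibility of single-area intervals is $O(J/m)$, which vanishes in the wider range $J=o(m)$.

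The remaining error can be removed by weighting. Identity \eqref{exact} below is an instance of the formula of Lindqvist and Taraldsen (2005). The new assertion is \eqref{ess}.

\begin{thm}\label{weights}
Under (L), for every bounded measurable $\varphi$,
\begin{equation}\label{exact}
E_\Pi[\varphi]=E[\varphi(\theta^*)\Delta^{-1}]\big/E[\Delta^{-1}].
\end{equation}
If moreover $\max_ih_i\le1/5$, then
\begin{equation}\label{ess}
1+\chi^2(\Pi|Q)\le E[\Delta^{-2}]\big/E[\Delta^{-1}]^2\le e^{c\rho}.
\end{equation}
\end{thm}

Thus $S$ independent weighted draws have effective sample size at least $Se^{-c\rho}$, however improbable the benchmarks are under the model. Section~3.3 shows that \eqref{ess} needs some restriction on the largest leverage.

\subsection{Hierarchical Bayes benchmarking}

Now let $\eta$ have unconstrained posterior $\pi$, and suppose that (L) holds given each $\eta$. The vector $\eta$ may include local shrinkage parameters or spatial effects, so the marginal posterior of $\theta$ need be neither log-concave nor a product. The conditional posterior $\Pi^H$ of $(\eta,\theta)$ is proportional to $\pi(d\eta)\prod_if_i(\theta_i|\eta)d\theta$ on $\{W\theta=C\}$, and we assume that it is proper.

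The benchmarks also carry information about $\eta$. Given an unconstrained draw $(\eta,\theta)$, we therefore apply Algorithm~1 at that $\eta$ and attach the weight
\[
\omega(\eta)=\det(2\pi V)^{-1/2}\exp\Big\{\sum_iK_i(w_i^\top\gb)-\gb^\top C\Big\},
\]
with all quantities evaluated at $\eta$. This is the usual saddlepoint formula for the density of $W\theta$ at $C$; see Barvinok and Hartigan (2010) and Katsevich (2025) for its use in high dimensions. Let $Q^H$ be the normalized weighted law of $(\eta,\theta^*)$.

\begin{thm}\label{hb}
It holds that $\chi^2(Q^H|\Pi^H)\le E_{Q^H}[e^{c\rho(\eta)}]-1$.
\end{thm}

No concentration of $\pi$ is needed, and $\rho(\eta)$ can be monitored along the run.

\subsection{Uniqueness of the adjustment}

We return to fixed $\eta$ and ask whether another adjustment would do as well. Fix $k$ types $(f_i,w_i)$ and a vector $C$ satisfying (L), with the $w_i$ spanning $\R^J$. Take $n$ independent areas $\theta_{i1},\dots,\theta_{in}$ of each type, with benchmarks $n^{-1}\sum_{i,l}w_i\theta_{il}=C$ and conditional posterior $\Pi_n$. Then $\gb$ does not depend on $n$, and $\rho\le J/n$.

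A \emph{separable rule} replaces $\theta_{il}$ by $R_i(\theta_{il},\gh_n)$, where $\gh_n\in\R^J$ is chosen so that the benchmarks hold with probability tending to one. We call the rule \emph{regular} if the following conditions hold.
\begin{itemize}
\item $\gh_n$ converges in probability to some $\gamma_0$, and $R_i(\cdot,\gamma_0)$ is nondecreasing.
\item On a fixed neighborhood of $\gamma_0$, $R_i(x,\cdot)$ is continuously differentiable, with gradient bounded by an $f_i$-integrable function of $x$.
\item With $v_i(x)=\nabla_\gamma R_i(x,\gamma_0)$, the matrix $M=\sum_{i\le k}w_iE[v_i(\theta_{i1})]^\top$ is nonsingular.
\end{itemize}
Additive adjustment, ratio adjustment and draw-wise tilting are all separable rules.

\begin{thm}\label{unique}
Draw-wise tilting is regular. Let $P_n$ be the output law of any regular separable rule. Then $\TV(P_n,\Pi_n)\to0$ only if, for some nonsingular matrix $B$, all $i$ and almost all $x\in I_i$,
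\[
\text{\rm (i)}\ \ R_i(x,\gamma_0)=F^{-1}_{i,w_i^\top\gb}(F_{i,0}(x)),\qquad
\text{\rm (ii)}\ \ v_i(x)=\tau_{i,w_i^\top\gb}(R_i(x,\gamma_0))\,Bw_i .
\]
If (i) fails, then $\TV(P_n,\Pi_n)\to1$. If (i) holds and (ii) fails, then some centered statistic $n^{-1/2}\sum_{i,l}\varphi_i(\theta_{il})$, with smooth bounded $\varphi_i$, has a normal limit of strictly larger variance under $P_n$ than under $\Pi_n$.
\end{thm}

Conditions (i) and (ii) say that the rule has the same value and derivative as draw-wise tilting, up to a change of parameter. For an additive rule, (ii) makes the Stein kernels constant, so the posteriors must be normal. For ratio adjustment of positive parameters to one benchmark, it makes them proportional to $x/w_i$, so the posteriors must be gamma with rates proportional to $w_i$. In all other cases the joint error of these two rules persists as the number of areas grows.

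\section{Illustrative Models}

For normal and gamma posteriors the bounds improve. Let $k_i$ be any positive integer if $f_i$ is normal, let $k_i=\lfloor a_i\rfloor$ if $f_i$ is gamma with shape $a_i\ge1$, and let $k_i=1$ otherwise.

\begin{cor}\label{split}
Theorems~\ref{main}(a), \ref{weights} and \ref{hb} hold with $\rho$ replaced by $\rho_*=\sum_ih_i^2/k_i$, and with the leverage condition replaced by $\max_ih_i/k_i\le1/5$.
\end{cor}

Letting $k_i\to\infty$ shows that normal coordinates contribute no error. Hence inexact benchmarks $C=W\theta+\varepsilon$, with independent $\varepsilon\sim N(0,\Omega)$, are covered as well. We append standard normal coordinates representing $\varepsilon$, which adds $\Omega$ to $V$.

\subsection{Fay--Herriot model}

Given $\eta$, including any horseshoe or Laplace scales, $\theta_i\sim N(\widetilde\theta_i,\sigma_i^2)$. Algorithm~1 becomes
\[
\theta_i^*=\theta_i+\sigma_i^2w_i^\top V^{-1}(C-W\theta),
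\]
which is the classical exact method of conditioning a normal vector.

This model shows what is gained by moving the draws. Sugasawa et al.\ (2024) reweight them by $\exp(\gb^\top W\theta)$. For fixed $\eta$, this retains a fraction $e^{-D}$ of the effective sample size, where
\[
D=(C-W\widetilde\theta)^\top V^{-1}(C-W\widetilde\theta)=2\,{\rm KL}\Big(g\,\Big|\prod_if_i\Big).
\]
If the model is correct and $C$ is the true aggregate, then $D\sim\chi^2_J$. The loss is therefore typically exponential in $J$. The same formula shows that the $O(m^{-1})$ bound on this divergence in their Theorem~1 needs a further restriction on $C$. We do not use that bound.

\subsection{Poisson--gamma model}

With count $z_i$ and exposure $n_i$, the conditional posterior of the rate is ${\rm Ga}(a_i,b_i)$, where $a_i=z_i+\nu\exp(x_i^\top\beta)$ and $b_i=n_i+\nu$. Assume $a_i\ge1$. No quantiles need be computed, since
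\[
\theta_i^*=\frac{b_i\theta_i}{b_i-w_i^\top\gh},\qquad
\Delta=\det\Big\{\sum_i\frac{\theta_i^*\,w_iw_i^\top}{b_i-w_i^\top\gh}\Big\}.
\]
For one benchmark with positive weights, put $r_i=w_i/(b_i-w_i\gb)$. Then
\[
\rho_*\le\frac{2\sum_ia_ir_i^4}{(\sum_ia_ir_i^2)^2}\le\frac{2}{\sum_ia_i}\Big(\frac{\max_ir_i}{\min_ir_i}\Big)^2 .
\]
When the $r_i$ are comparable, the error is at most of the order of the reciprocal of the total count, even if one area dominates.

For comparison, let all areas have posterior ${\rm Ga}(a,1)$, and benchmark their mean to $a$. Draw-wise tilting is then ratio adjustment, which is exact. By the delta method, the limiting variance of $m^{-1/2}\sum_i(\theta_i^*)^2$ is $2a(a+1)$. Additive adjustment gives $2a(a+3)$. At $a=1$ it doubles the posterior variance of the between-area dispersion.

\subsection{Sharpness of the bound}

\begin{prop}\label{sharp}
Take $J$ groups of $k=2n$ areas with standard exponential posteriors. In each group, require the totals of the two halves to agree. Then $\rho=J^2/m$, and
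\[
\chi^2(Q|\Pi)=\Big(\frac k{k-1}\Big)^J-1\ge e^\rho-1,\qquad \TV(Q,\Pi)\ge1-e^{-\rho/8}.
\]
\end{prop}

Thus Theorem~\ref{main}(a) is optimal up to the value of $c$, and the range $J=o(\sqrt m)$ cannot be enlarged for Algorithm~1. When $k=2$, all leverages equal $1/2$, and the proof shows that $\chi^2(\Pi|Q)=\infty$.

\section{Concluding remarks}

Adjusting posterior draws has a fully Bayesian justification when the adjustment follows the quantiles of the entropic tilts. One computable quantity, $\rho$, controls both the error and the cost of removing it.

The results have three limitations. First, we have not computed a useful numerical value of $c$. Second, conditional log-concavity is required on the scale of the benchmarks, which excludes lognormal posteriors and gamma shapes below one. Third, Theorem~\ref{hb} controls the bias of the hierarchical method and not the variance of $\omega(\eta)$. That variance can be large when the benchmarks are very informative about $\eta$.

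\appendix
\section*{Appendix A1: The law of the adjusted draw}

The interval $T_i$ is open, because an integrable log-concave function has exponential tails. Differentiation gives $\partial_tF_{i,t}(x)=-\tau_{i,t}(x)f_{i,t}(x)$.

\begin{lem}\label{exist}
Equation \eqref{et} has a unique solution in $\Gamma$. So does the equation in Step 2 of Algorithm~1, for each $u\in(0,1)^m$.
\end{lem}

\begin{proof}
For $x\in I_i$ we have $F_{i,t}(x)\to0$ as $t\uparrow\sup T_i$. This is clear if $\sup T_i=\infty$. Otherwise it follows from $K_i(t)\to\infty$, and in that case $\sup I_i=\infty$. The lower endpoint is similar. Hence $r_i(t)=F_{i,t}^{-1}(u_i)$ is an increasing bijection from $T_i$ to $I_i$. By monotone convergence, so is $r_i(t)=K_i'(t)=\int_0^1F_{i,t}^{-1}(u)du$.

In either case choose $\theta^0\in\prod_iI_i$ with $W\theta^0=C$, and put
\[
\Phi(\gamma)=\sum_i\int_0^{w_i^\top\gamma}\{r_i(t)-\theta_i^0\}dt .
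\]
The equation to be solved is $\nabla\Phi=0$, and $\Phi$ is strictly convex. Each integral is bounded below and diverges at any infinite endpoint of $T_i$. So the lower semicontinuous extension of $\Phi$ has a minimizer $\gamma$ in the closure of $\Gamma$. If $\gamma$ were on the boundary, the derivative of $s\mapsto\Phi(s\gamma)$ would tend to $+\infty$ as $s\uparrow1$, contradicting minimality.
\end{proof}

\noindent{\bf Standardization.}
The ranks $u_i$ are independent and uniform, so replacing $f_i$ by $g_i$ changes neither $Q$ nor $\Pi$. Now center and scale each coordinate under $g_i$, and replace $w_i$ by $\sigma_iV^{-1/2}w_i$. This divides $\Delta$ by the constant $\det V$. Until the end of the proof of Theorem~\ref{weights} we may therefore assume that
\[
f_i\text{ has mean }0\text{ and variance }1,\quad C=0,\quad\sum_iw_iw_i^\top=I_J,\quad|w_i|^2=h_i .
\]
Write $f=\prod_if_i$, $t_i=w_i^\top\gamma$, $\mathcal K(\gamma)=\sum_iK_i(t_i)$, and $\Delta(x,\gamma)=\det\sum_i\tau_{i,t_i}(x_i)w_iw_i^\top$. Define
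\[
\cI(p)=(2\pi)^{J/2}\int_{\ker W}p(x)dx,\qquad Z=\cI(f).
\]
Products containing a factor $f_i$ are taken to vanish outside $I_i$.

By Lemma~\ref{exist}, $(x,\gamma)\mapsto(F_{i,t_i}(x_i))_i$ is a $C^1$ bijection from $(\ker W\cap\prod_iI_i)\times\Gamma$ to $(0,1)^m$. Its differential is
\[
du_i=f_{i,t_i}(x_i)\{dx_i-\tau_{i,t_i}(x_i)w_i^\top d\gamma\}.
\]
The linear map in braces is block triangular for the decomposition of $\R^m$ into $\ker W$ and its orthogonal complement. The absolute Jacobian is thus $\Delta(x,\gamma)\prod_if_{i,t_i}(x_i)$. Since $\sum_it_ix_i=0$ on $\ker W$, the density of $(\theta^*,\gh)$ is
\begin{equation}\label{joint}
f(x)\,e^{-\mathcal K(\gamma)}\,\Delta(x,\gamma).
\end{equation}
Consequently,
\begin{equation}\label{G}
\frac{dQ}{d\Pi}=ZG,\qquad\cI(fG)=1,\qquad
G(x)=(2\pi)^{-J/2}\int_\Gamma e^{-\mathcal K(\gamma)}\Delta(x,\gamma)d\gamma .
\end{equation}
We will bound $\Delta$ by a product over areas. The Brascamp--Lieb inequality, applied first in $x$ and then in $\gamma$, then reduces everything to single-area integrals.

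\section*{Appendix A2: Four lemmas}

For $0<h\le1$ and $\tau>0$, let
\[
\psi_h(\tau)=\begin{cases}e^{h(\tau-1)},&h\tau\le1,\\ e(1+h\tau),&h\tau>1.\end{cases}
\]
This function is lower semicontinuous. Checking the two cases gives
\begin{equation}\label{psi}
e^{-h}\le\psi_h(\tau)\le1+6h\tau,\qquad|\psi_h(\tau)^2-1-2h(\tau-1)|\le ch^2(1+\tau)^2 .
\end{equation}

\begin{lem}\label{det}
For all positive $\tau_1,\dots,\tau_m$, we have $\det\sum_i\tau_iw_iw_i^\top\le\prod_i\psi_{h_i}(\tau_i)$.
\end{lem}

\begin{proof}
Let $L=\{i:h_i\tau_i>1\}$, $S=\sum_{i\notin L}\tau_iw_iw_i^\top$ and $B=I_J+\sum_{i\in L}\tau_iw_iw_i^\top$. By concavity of $\log\det$,
\[
\log\det(S+B-I_J)\le\log\det B+\tr(B^{-1}S)-\tr B^{-1}.
\]
Sylvester's identity and Hadamard's inequality give $\det B\le\prod_{i\in L}(1+h_i\tau_i)$. Since $B\succeq I_J$, we have $\tr(B^{-1}S)\le\sum_{i\notin L}h_i\tau_i$. At least $J-|L|$ eigenvalues of $B$ equal one, so $\tr B^{-1}\ge J-|L|\ge\sum_{i\notin L}h_i-|L|$. These three bounds give the claim.
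\end{proof}

We use the following standard fact (Lov\'asz and Vempala, 2007, Section 5). There is a universal $\alpha\in(0,1)$ such that every log-concave density $f$ on $\R$ with mean zero and variance one satisfies
\begin{equation}\label{lc}
f(x)\le\min(1,ce^{-\alpha|x|}),\qquad f\ge\alpha\ \text{ on }[-\alpha,\alpha].
\end{equation}
In single-area calculations we omit the index $i$. By \eqref{lc}, for $|t|\le\alpha/2$,
\begin{equation}\label{taylor}
K(t)=t^2/2+\kappa t^3/6+O(t^4),\qquad K'(t)/t=1+\kappa t/2+O(t^2),
\end{equation}
where $|\kappa|\le c$ and the remainders are universal. We have $K\ge0$, and convexity gives $K(t)\ge\delta|t|/4$ for $|t|\ge\delta$, whenever $\delta$ is below a universal threshold.

\begin{lem}\label{stein}
For such $f$, and for all $t\in T$ and $x\in I$:
\begin{enumerate}
\item[\rm(i)] $\int\tau_tf=K'(t)/t$, interpreted as $1$ at $t=0$;
\item[\rm(ii)] $\tau_t(x)\le c(1+|x|)^2(1+|K'(t)|)$;
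\item[\rm(iii)] $1+|K'(t)|\le c\exp\{K(t)-\alpha|t|/2\}$;
\item[\rm(iv)] $\tau_t(x)\ge u(x)^3/\{c(1+|t|)^2\}$, where $u=\min(F_0,1-F_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
By reflection assume $t\ge0$. Let $\mu=K'(t)\ge0$ and $\sigma^2=K''(t)$. Besides \eqref{tau}, we have $\tau_t(x)f_t(x)=\int_{-\infty}^x(\mu-z)f_t(z)dz$. Using this form for $x<\mu$, Fubini's theorem gives
\begin{equation}\label{ibp}
E_t[\tau_t(X)\varphi'(X)]=E_t[(X-\mu)\varphi(X)]
\end{equation}
for smooth $\varphi$ that is compactly supported, or monotone with integrable right side. Taking $\varphi(x)=-e^{K(t)-tx}/t$, or $\varphi(x)=x$ when $t=0$, proves (i).

If $x\in I$ lies between $\mu$ and $z$, log-concavity gives $f_t(z)f_t(\mu)\le f_t(x)f_t(\mu+z-x)$. Applying \eqref{lc} to the standardization of $f_t$, we obtain
\begin{equation}\label{ratio}
f_t(z)\le cf_t(x)e^{-\alpha|z-x|/\sigma}.
\end{equation}
Integration gives, for every $x\in I$,
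\begin{equation}\label{linear}
\tau_t(x)\le c\sigma(\sigma+|x-\mu|).
\end{equation}
Also $f_t\le1/\sigma$ everywhere and $f_t\le f$ on $(-\infty,0]$. Therefore
\[
\sigma/4\le E_t|X-\mu|=2E_t(\mu-X)_+\le2(\mu+1).
\]
For $x\ge\mu$, \eqref{linear} now proves (ii). For $x<\mu$, put $x_0=\min(x,0)$. By \eqref{ratio}, $f_t(z)/f_t(x)\le c$ on $[x_0,x]$. For $z<x_0$, using also \eqref{ratio} at $t=0$,
\[
\frac{f_t(z)}{f_t(x)}\le c\,\frac{f_t(z)}{f_t(x_0)}\le c\,\frac{f(z)}{f(x_0)}\le ce^{-\alpha(x_0-z)}.
\]
Integrating against $\mu-z$ gives $\tau_t(x)\le c(1+|x|)(1+\mu)$, which completes (ii).

By \eqref{lc}, $e^{K(t)}\ge(\alpha^2/2)e^{\alpha t/2}$. If $\mu>\alpha$, then \eqref{ratio} gives $f_t(\alpha)\le cf_t(x)$ on $[\alpha,\mu]$. Integrating, $(\mu-\alpha)\alpha e^{\alpha t-K(t)}\le c$. These two bounds prove (iii).

Finally, integrating \eqref{ratio} at $t=0$ gives $f\ge u/c$. Since $f\le1$, the function $u$ is $1$-Lipschitz. So $f(x\pm r)\ge u(x)/c$ for $0\le r\le r_0:=u(x)/\{2(1+t)\}$. Use \eqref{tau} if $x\ge\mu$ and the other form if $x<\mu$. As $f(x)\le1$, both give
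\[
\tau_t(x)\ge\min_\pm\int_0^{r_0}re^{-tr}f(x\pm r)dr,
\]
and (iv) follows.
\end{proof}

For measurable $H\ge0$ on $\R^d$, with $d\in\{1,3\}$, put
\[
N_h(H)=\Big\{(2\pi h)^{-d/2}\int H^{1/h}\Big\}^h .
\]

\begin{lem}\label{bl}
{\rm(i)} $\displaystyle(2\pi)^{-dJ/2}\int_{\R^{J\times d}}\prod_iH_i(Y^\top w_i)dY\le\prod_iN_{h_i}(H_i)$.

\noindent{\rm(ii)} Let $L\ge1$, $0<\delta\le1/(8L)$ and $0<h\le1$. Suppose that for $|y|\le\delta$,
\[
\log H(y)\le-|y|^2/2+\ell(y)+L(|y|^2+h)^2,
\]
where $\ell$ is odd and $|\ell(y)|\le L|y|(|y|^2+h)$. Then $(2\pi h)^{-d/2}\int_{|y|\le\delta}H^{1/h}\le1+c_Lh$, with $c_L$ depending only on $L$.
\end{lem}

\begin{proof}
The geometric Brascamp--Lieb inequality (Ball, 1989) states that
\[
\int_{\R^J}\prod_ip_i(e_i^\top y)^{h_i}dy\le\prod_i\Big(\int p_i\Big)^{h_i}
\]
for $p_i\ge0$ and unit vectors $e_i$ with $\sum_ih_ie_ie_i^\top=I_J$. Taking $e_i=w_i/\sqrt{h_i}$ and $p_i(s)=H_i(\sqrt{h_i}s)^{1/h_i}$ proves (i) for $d=1$. For $d=3$, apply this to the three columns of $Y$ in turn.

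For (ii), put $y=\sqrt h\,z$ and $q=\ell(y)/h+Lh(|z|^2+1)^2$, so that $H^{1/h}\le e^{-|z|^2/2+q}$. On the domain of integration,
\[
|q|\le|z|^2/4+c_L,\qquad|q|\le c_L\sqrt h\,(1+|z|^4).
\]
Use $e^q\le1+q+q^2e^{|q|}$. The constant term contributes at most one, the odd part of $q$ contributes zero, and the remaining terms contribute at most $c_Lh$.
\end{proof}

For $p\ge0$ on $\R$, let $M_h(p)$ be the infimum of $N_h(|\widehat q|)$ over integrable lower semicontinuous $q\ge p$, where $\widehat q(s)=\int e^{{\rm i}sx}q(x)dx$. The functional $M_h$ is monotone and homogeneous.

\begin{lem}\label{section}
{\rm(i)} $\cI(\prod_ip_i)\le\prod_iM_{h_i}(p_i)$ whenever the factors on the right are finite.

\noindent{\rm(ii)} Let $p$ be lower semicontinuous, and suppose that the density $p/\|p\|_1$ is at most $Ae^{-|x|/A}$ and has variance $v$. Then, for $0<h\le1$,
\[
M_h(p)\le\|p\|_1\,v^{-h/2}e^{c_Ah^2},
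\]
with $c_A$ depending only on $A$.

\noindent{\rm(iii)} If $p\le1$ is integrable and lower semicontinuous and $h\le1/2$, then $M_h(p)^{1/h}\le ch^{-1/2}\|p\|_1^{1/h-1}$.
\end{lem}

\begin{proof}
(i) Let $q_i\ge p_i$ be integrable and lower semicontinuous, with $N_{h_i}(|\widehat q_i|)<\infty$. The function
\[
P(y)=\int_{\ker W}\prod_iq_i(x_i+w_i^\top y)dx
\]
has Fourier transform $\prod_i\widehat q_i(w_i^\top s)$. Fourier inversion and Lemma~\ref{bl}(i) give $P\le(2\pi)^{-J/2}\prod_iN_{h_i}(|\widehat q_i|)$ almost everywhere. By Fatou's lemma $P$ is lower semicontinuous, so the bound also holds at $y=0$.

(ii) Assume $\|p\|_1=1$. Then $1/c_A\le v\le c_A$. For $h>1/2$, it suffices to take $q=Ae^{-|x|/A}$, whose Fourier transform is bounded and integrable.

For $h\le1/2$, put $H(y)=|\widehat p(y/\sqrt v)|$, so that $N_h(|\widehat p|)=v^{-h/2}N_h(H)$. Since $H^2$ is the characteristic function of a symmetric variable with variance two and bounded fourth moment, $H(y)^2\le1-y^2+c_Ay^4$. Hence Lemma~\ref{bl}(ii) applies, with $\ell=0$ and some $\delta$ depending only on $A$.

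We claim that $H\le1-1/c_A$ for $|y|>\delta$. Indeed, $1-|\widehat p(s)|=\int\{1-\cos(sx-\phi)\}p(x)dx$ for some phase $\phi$. Choose $R$, depending only on $A$, so that $[-R,R]$ has mass at least $1/2$. The part of this interval on which $1-\cos(sx-\phi)<\varepsilon$ has length at most $c\sqrt\varepsilon(R+1/|s|)$. For $|s|\ge\delta/\sqrt v$ and a small $\varepsilon$ depending only on $A$, its mass is at most $1/4$. This proves the claim.

By Plancherel's identity, $\int H^2\le c_A$. So the region $|y|>\delta$ contributes at most $c_Ah^{-1/2}(1-1/c_A)^{1/h-2}=O(h)$ to $N_h(H)^{1/h}$. Thus $N_h(H)\le(1+c_Ah)^h\le e^{c_Ah^2}$.

(iii) Use $|\widehat p|\le\|p\|_1$ and $\int|\widehat p|^2=2\pi\int p^2\le2\pi\|p\|_1$.
\end{proof}

\section*{Appendix A3: Proofs of Theorems 1--3 and Corollary 1}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Put $p_{i,t}=f_i\,\psi_{h_i}(\tau_{i,t})^2$. By Minkowski's inequality and Lemmas~\ref{det} and \ref{section}(i),
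\begin{equation}\label{mink}
\cI(fG^2)^{1/2}\le(2\pi)^{-J/2}\int_\Gamma\prod_ie^{-K_i(t_i)}M_{h_i}(p_{i,t_i})^{1/2}d\gamma .
\end{equation}
We bound one factor, omitting its index.

\emph{Small tilts.} Let $|t|\le\alpha/2$. By Lemma~\ref{stein}(ii), $\tau_t(x)\le c(1+|x|)^2$. So \eqref{psi} and \eqref{lc} show that $p_t$ satisfies the hypothesis of Lemma~\ref{section}(ii) with a universal $A$. By \eqref{psi} and Lemma~\ref{stein}(i),
\[
\|p_t\|_1=1+2h\{K'(t)/t-1\}+O(h^2).
\]
Since $p_t\ge e^{-2h}f$, its normalized variance is at least $e^{-2h}/\|p_t\|_1\ge e^{-ch}$. Lemma~\ref{section}(ii) and \eqref{taylor} now give
\begin{equation}\label{local}
e^{-K(t)}M_h(p_t)^{1/2}\le\exp\Big\{-\frac{t^2}2-\frac{\kappa t^3}6+\frac{h\kappa t}2+c(t^2+h)^2\Big\}.
\end{equation}
Fix a universal $\delta\le\alpha/2$ small enough for Lemma~\ref{bl}(ii) to apply to the right side, and for $K(t)\ge\delta|t|/4$ to hold when $|t|\ge\delta$.

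\emph{Other tilts.} For any $t\in T$, put $\lambda=h(1+|K'(t)|)$. By \eqref{psi}, \eqref{lc} and Lemma~\ref{stein}(ii),
\[
p_t(x)\le f(x)+c(\lambda+\lambda^2)e^{-\alpha|x|/2}.
\]
After normalization, the right side is a mixture of $f$ and a fixed centered Laplace density. It has variance at least one and a universal exponential envelope. Hence $M_h(p_t)\le e^{ch^2}(1+c\lambda)^2$. By Lemma~\ref{stein}(iii), for $|t|>\delta$,
\begin{equation}\label{global}
e^{-K(t)}M_h(p_t)^{1/2}\le e^{ch^2}\{e^{-K(t)}+che^{-\alpha|t|/2}\}\le e^{ch-\delta|t|/4}.
\end{equation}

\emph{Integration.} Let $H(t)$ be the right side of \eqref{local} for $|t|\le\delta$, and that of \eqref{global} otherwise. The first region contributes at most $1+ch$ to $N_h(H)^{1/h}$, by Lemma~\ref{bl}(ii). The second contributes at most $c\sqrt h\,e^{-\delta^2/(4h)}\le ch$. Thus $N_h(H)\le e^{ch^2}$.

Applying Lemma~\ref{bl}(i) to \eqref{mink} yields $\cI(fG^2)\le e^{c\rho}$. Lemma~\ref{section} also gives $Z\le e^{c\rho}$. By \eqref{G},
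\[
1\le1+\chi^2(Q|\Pi)=Z\,\cI(fG^2)\le e^{c\rho}.
\]
This proves (a). The bounds on KL and TV follow from Jensen's and Pinsker's inequalities. The first inequality in the last display also bounds $Z$ from below, so that
\begin{equation}\label{Z}
e^{-c\rho}\le Z\le e^{c\rho}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $P$ be $Q$ or $\Pi$. Then $E_P[\varphi]=\cI(fL\varphi)$, with $L=G$ or $L=1/Z$ respectively. In both cases $\cI(fL^2)\le e^{c\rho}$.

Let $d_i=\TV(P_i,f_i)$, and take continuous $\varphi_i$ with $|\varphi_i|\le d_i$. By Hoeffding's lemma, $f_ie^{2\varphi_i}$ has mass at most $\exp(2E_{f_i}\varphi_i+2d_i^2)$. Its normalized variance is at least $e^{-4d_i}$. Jensen's inequality, the Cauchy--Schwarz inequality, Lemma~\ref{section} and $2h_id_i\le h_i^2+d_i^2$ give
\[
\sum_iE_P\varphi_i\le\tfrac12\log\cI(fL^2)+\tfrac12\log\cI\big(fe^{2\sum_i\varphi_i}\big)
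\le\sum_iE_{f_i}\varphi_i+\tfrac32\sum_id_i^2+c\rho .
\]
The supremum of $E_P\varphi_i-E_{f_i}\varphi_i$ over such $\varphi_i$ is $2d_i^2$. Hence $\sum_id_i^2\le c\rho$ for both choices of $P$, and the triangle inequality proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weights}]
Put $Z'=(2\pi)^{-J/2}\int_\Gamma e^{-\mathcal K}$, which is finite since each $K_i$ grows at least linearly. By \eqref{joint},
\[
E[\varphi(\theta^*)\Delta^{-1}]=ZZ'E_\Pi[\varphi].
\]
This proves \eqref{exact}. It also shows that $d\Pi/dQ=E[\Delta^{-1}|\theta^*]/E[\Delta^{-1}]$, so the first inequality in \eqref{ess} follows from Jensen's inequality. In view of \eqref{Z}, it remains to prove that $Z'\ge e^{-c\rho}$ and $E[\Delta^{-2}]\le e^{c\rho}$.

\emph{The first moment.} Let $\gamma$ be standard normal, and let $\Gamma_0=\{\max_i|t_i|\le\alpha/2\}$. The Khatri--\v{S}id\'ak inequality states that a symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian measure (Khatri, 1967; \v{S}id\'ak, 1967). It gives
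\[
P(\Gamma_0)\ge\prod_iP(|t_i|\le\alpha/2),\qquad E[t_i^4|\Gamma_0]\le3h_i^2 .
\]
Each factor is at least $\max(1-ch_i^2,1/c)$, so $P(\Gamma_0)\ge e^{-c\rho}$. By symmetry $E[t_i^3|\Gamma_0]=0$. Jensen's inequality and \eqref{taylor} therefore give
\[
Z'\ge P(\Gamma_0)\exp E\big[|\gamma|^2/2-\mathcal K(\gamma)\,\big|\,\Gamma_0\big]\ge e^{-c\rho}.
\]

\emph{The second moment.} The reciprocal determinant is a Gaussian integral of a product over areas:
\[
\Delta(x,\gamma)^{-1}=(2\pi)^{-J}\int_{\R^{J\times2}}\prod_i\exp\{-\tau_{i,t_i}(x_i)|Y^\top w_i|^2/2\}\,dY .
\]
For $y=(t,s)\in T_i\times\R^2$, put $q_{i,y}=f_i\exp(-\tau_{i,t}|s|^2/2)$. By \eqref{joint} and Lemmas~\ref{section}(i) and \ref{bl}(i), with $d=3$,
\begin{equation}\label{neg}
E[\Delta^{-2}]=(2\pi)^{-J/2}\int_\Gamma e^{-\mathcal K(\gamma)}\,\cI\{f/\Delta(\cdot,\gamma)\}\,d\gamma\le\prod_iN_{h_i}(H_i).
\end{equation}
Here $H_i(y)$ is any measurable upper bound for $e^{-K_i(t)}M_{h_i}(q_{i,y})$, set to zero for $t\notin T_i$. We construct such a bound, omitting the index and writing $b(y)=\|q_y\|_1\le1$.

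For small $|y|$, Lemma~\ref{stein}(i) and (ii) give $b(y)=1-|s|^2K'(t)/(2t)+O(|s|^4)$, and the normalized variance of $q_y$ is $1+O(|s|^2)$. By Lemma~\ref{section}(ii), for $|y|\le\delta$ with a small universal $\delta$, we may take
\[
\log H(y)=-|y|^2/2-\kappa t^3/6-\kappa t|s|^2/4+c(|y|^2+h)^2 .
\]
By Lemma~\ref{bl}(ii), this region contributes at most $1+ch$ to $N_h(H)^{1/h}$.

For $|y|>\delta$, Lemma~\ref{section}(iii) and $K\ge0$ allow us to take
\[
H(y)^{1/h}=ch^{-1/2}\{e^{-K(t)}b(y)\}^{1/h-1}.
\]
Under $f$, the variable $2u(X)$ is uniform on $(0,1)$. So Lemma~\ref{stein}(iv) gives
\[
b(y)\le\int_0^1\exp\Big\{-\frac{r^3|s|^2}{c(1+|t|)^2}\Big\}dr\le\Big\{1+\frac{|s|^2}{c(1+|t|)^2}\Big\}^{-1/3}.
\]
Combined with the linear growth of $K$, this shows that $\int(e^{-K}b)^4dy\le c$, and that $e^{-K}b\le1-1/c$ for $|y|>\delta$. Since $h\le1/5$, this region contributes at most $ch^{-2}(1-1/c)^{1/h-5}=O(h)$. Thus $N_h(H)\le e^{ch^2}$, and \eqref{neg} completes the proof.
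\end{proof}

\begin{proof}[Proof of Theorem~\ref{hb}]
Undoing the standardization shows that, given $\eta$, the density of $W\theta$ at $C$ is $\omega(\eta)Z_\eta$. Let $E_\omega$ denote expectation under the probability measure $\pi_\omega\propto\omega\pi$. This measure exists by propriety of $\Pi^H$, \eqref{Z} and $\rho\le J$. Then
\[
Q^H=\pi_\omega(d\eta)Q_\eta(d\theta),\qquad\Pi^H=\pi_\omega(d\eta)\,Z_\eta\,\Pi_\eta(d\theta)/E_\omega[Z_\eta].
\]
By Theorem~\ref{main}(a) and \eqref{Z},
\[
1+\chi^2(Q^H|\Pi^H)=E_\omega[Z_\eta]\,E_\omega\Big[\frac{1+\chi^2(Q_\eta|\Pi_\eta)}{Z_\eta}\Big]
\le\big(E_\omega e^{c\rho(\eta)}\big)^2\le E_\omega e^{2c\rho(\eta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{split}]
Write $\theta_i$ as a sum of $k_i$ independent identically distributed pieces, each with column $w_i$. The pieces are log-concave and have leverages $h_i/k_i$, while $\gb$ and $V$ are unchanged. Tilting translates the normal pieces of an area and multiplies its gamma pieces by a common factor. So Algorithm~1 commutes with summing the pieces. Their Stein kernels also add, which leaves $\Delta$ unchanged. Summation maps the conditional posterior of the pieces to $\Pi$, preserves $Z$, and cannot increase $\chi^2$. Now apply Theorems~\ref{main}(a) and \ref{weights} and \eqref{Z} to the pieces, and repeat the proof of Theorem~\ref{hb}.
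\end{proof}

\section*{Appendix A4: Proofs of Theorem 4 and Proposition 1}

\begin{proof}[Proof of Theorem~\ref{unique}]
Write $\tau_i=\tau_{i,w_i^\top\gb}$ and $V=\sum_{i\le k}\sigma_i^2w_iw_i^\top$.

For draw-wise tilting, $\gh_n$ minimizes the average of the convex functions in Lemma~\ref{exist}. By the law of large numbers, this average converges pointwise to $\sum_iK_i(w_i^\top\gamma)-\gamma^\top C$. The limit is strictly convex with minimizer $\gb$, so $\gh_n\to\gb$ in probability. The gradient has an integrable local envelope, by \eqref{linear} and monotonicity of the quantiles in $t$. Finally $M=V$, by \eqref{ibp}. So this rule is regular and satisfies (i) and (ii). By Theorem~\ref{main}, its limit laws are also limit laws under $\Pi_n$.

Now take any regular rule, with output $\theta_{il}^*$. Put $Y_{il}=R_i(\theta_{il},\gamma_0)$ and $Y_i=Y_{i1}$, and let $\varphi_i$ be smooth with compact support. Then $n^{-1}\sum_l\varphi_i(\theta^*_{il})\to E\varphi_i(Y_i)$ in probability. A nondecreasing function of $\theta_{i1}$ is determined almost everywhere by its law. So if (i) fails, some $Y_i$ does not have density $g_i$. One of these averages then has different limits under $P_n$ and $\Pi_n$, and $\TV(P_n,\Pi_n)\to1$.

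Suppose that (i) holds, so that $\sum_iw_iEY_i=C$. Expanding the constraint and using the uniform law of large numbers,
\[
\sqrt n(\gh_n-\gamma_0)=-M^{-1}n^{-1/2}\sum_{i,l}w_i(Y_{il}-EY_i)+o_p(1).
\]
The same expansion for $\varphi_i(\theta^*_{il})$ shows that $n^{-1/2}\sum_{i,l}\{\varphi_i(\theta_{il}^*)-E\varphi_i(Y_i)\}$ has a centered normal limit with variance
\[
s(\xi)=\sum_i{\rm Var}\{\varphi_i(Y_i)-\xi^\top w_iY_i\},\qquad
\xi=M^{-\top}\sum_iE[\varphi_i'(Y_i)v_i(\theta_{i1})].
\]
Completing the square and using \eqref{ibp},
\[
s(\xi)=s(\xi_*)+(\xi-\xi_*)^\top V(\xi-\xi_*),\qquad
\xi_*=V^{-1}\sum_iw_iE[\varphi_i'(Y_i)\tau_i(Y_i)].
\]
Draw-wise tilting has $\xi=\xi_*$, so the limiting variance under $\Pi_n$ is $s(\xi_*)$.

It remains to show that (ii) holds if $\xi=\xi_*$ for all choices of the $\varphi_i$. By (i), we may regard $v_i$ as a function of $y=Y_i$. The integrable function
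\[
\{M^{-\top}v_i-V^{-1}w_i\tau_i(y)\}\,g_i(y),
\]
extended by zero to $\R$, then has distributional derivative zero. Hence it vanishes almost everywhere. This is (ii) with $B=M^\top V^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Here $\gb=0$ and $h_i=1/k$, so $\rho=J/k=J^2/m$. The groups are independent under both laws.

Within a group, let $S_1$ and $S_2$ be the unadjusted half totals. Algorithm~1 divides the two halves by $1-\gh$ and $1+\gh$, so both totals become $(S_1+S_2)/2$. The group total $S$ is therefore ${\rm Ga}(k,1)$ under $Q$. Under $\Pi$, the common half total has density proportional to $s^{2n-2}e^{-2s}$, so $S$ is ${\rm Ga}(k-1,1)$. Under both laws, the proportions within the two halves are independent, uniform on the simplex, and independent of $S$.

The likelihood ratio for one group is thus $S/(k-1)$. Its second moment under $\Pi$ is $k/(k-1)$, and its reciprocal has infinite mean under $\Pi$ when $k=2$. The Hellinger affinity for one group is
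\[
\frac{\Gamma(k-1/2)}{\sqrt{\Gamma(k)\Gamma(k-1)}}\le e^{-1/(8k)},
\]
because the gamma function satisfies $(\log\Gamma)''(x)\ge1/x$. Affinities multiply over groups, and total variation is at least one minus the affinity.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ball} Ball, K. (1989). Volumes of sections of cubes and related problems. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, 251--260.
\bibitem{bard} Bardsley, J. M., A. Solonen, H. Haario, and M. Laine (2014). Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. {\em SIAM Journal on Scientific Computing 36}, A1895--A1910.
\bibitem{bh} Barvinok, A. and J. A. Hartigan (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. {\em Advances in Applied Mathematics 45}, 252--289.
\bibitem{br} Barvinok, A. and M. Rudelson (2021). A quick estimate for the volume of a polyhedron. arXiv:2112.06322.
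\bibitem{bha} Bhowmick, S., A. Roy, R. Janicki, and G. S. Datta (2026a). Benchmarking priors: a fully Bayesian approach to small area benchmarking. arXiv:2610.21744.
\bibitem{bhb} Bhowmick, S., A. Roy, G. S. Datta, K. M. Irimata, and J. J. Maples (2026b). Fully Bayesian benchmarking for small area models with count data. arXiv:2611.26122.
\bibitem{datta} Datta, G. S., M. Ghosh, R. Steorts, and J. Maples (2011). Bayesian benchmarking with applications to small area estimation. {\em Test 20}, 574--588.
\bibitem{df} Diaconis, P. and D. A. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. {\em Journal of Theoretical Probability 1}, 381--410.
\bibitem{el} Engen, S. and M. Lilleg{\aa}rd (1997). Stochastic simulations conditioned on sufficient statistics. {\em Biometrika 84}, 235--240.
\bibitem{hk} Hu, S. and Y. Kang (2026). Coherence is not enough: aggregation constraints across predictive distributions, forecasts and decisions. arXiv:2609.15167.
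\bibitem{jv} Janicki, R. and A. Vesper (2017). Benchmarking techniques for reconciling Bayesian small area models at distinct geographic levels. {\em Statistical Methods \& Applications 26}, 557--581.
\bibitem{kat} Katsevich, A. (2025). Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.
\bibitem{kh} Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. {\em Annals of Mathematical Statistics 38}, 1853--1867.
\bibitem{let} Lindqvist, B. H., R. Erlemann, and G. Taraldsen (2020). Conditional Monte Carlo revisited. arXiv:2010.07065.
\bibitem{lt} Lindqvist, B. H. and G. Taraldsen (2005). Monte Carlo conditioning on a sufficient statistic. {\em Biometrika 92}, 451--464.
\bibitem{lv} Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. {\em Random Structures \& Algorithms 30}, 307--358.
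\bibitem{lm} Lyu, H. and S. Mukherjee (2024). Large random matrices with given margins. arXiv:2407.14942.
\bibitem{ow} Okonek, T. and J. Wakefield (2022). A computationally efficient approach to fully Bayesian benchmarking. arXiv:2203.12195.
\bibitem{sid} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\em Journal of the American Statistical Association 62}, 626--633.
\bibitem{skk} Sugasawa, S., G. Kobayashi, and Y. Kawakubo (2024). Bayesian benchmarking small area estimation via entropic tilting. arXiv:2407.17848.
\bibitem{zb} Zhang, J. L. and J. Bryant (2020). Fully Bayesian benchmarking of small area estimation models. {\em Journal of Official Statistics 36}, 197--223.
\end{thebibliography}

\end{document}
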